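\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\HH{\mathcal{H}}
\newcommand\II{\mathcal{I}}
\newcommand\KK{\mathcal{K}}
\newcommand\QQ{\mathcal{Q}}
\newcommand\CC{\mathcal{C}}
\newcommand\RR{\mathcal{R}}
\newcommand\TT{\mathcal{T}}
\newcommand\Uad{U_{\mathrm{ad}}}
\newcommand\bg{\bar\gamma}
\newcommand\bt{\bar\tau}
\newcommand\eps{\varepsilon}
\newcommand\id{\mathrm{id}}
\newcommand\cl{\operatorname{cl}}
\newcommand\supp{\operatorname{supp}}
\renewcommand\d{\mathop{}\!\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
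\title[No-gap conditions in Lipschitz cross sections]{No-gap second-order optimality conditions for laser paths in Lipschitz cross sections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In powder bed fusion, a laser spot has to move inside the cross section of the part under construction. Hmede, Paquet and Wachsmuth obtained no-gap second-order conditions for the optimization of its path and of the treatment time when the cross section is of class $C^3$. We extend their theorem to Lipschitz cross sections, for instance polygons with reentrant corners. Optimal paths may then have kinks, and critical directions may be discontinuous. We find an explicit second variation that does not involve the curvature of the rough part of the boundary. Its nonnegativity is always necessary for optimality. Its positivity is equivalent to quadratic growth in $W^{1,1}$, provided that the laser rests on the boundary only at $C^{1,1}$ points or convex corners. This proviso is automatic for piecewise $C^{1,1}$ boundaries without reentrant corners. The growth improves to $W^{1,q}$, $1<q\le2$, exactly when the path belongs to $W^{2,q}$. We also prove the $H^2$-regularity of stationary paths in smooth cross sections, which had been left open.
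\end{abstract}
\maketitle

\section{\textbf{Introduction}}

Powder bed fusion builds a part by melting successive layers of powder with a moving laser. The path of the laser decides both where the powder melts and how large the thermal gradients become. Its optimization leads to control problems for the heat equation, see \cite{ANP,HPW}.

We work with the model of \cite{HPW}. The layer is a bounded Lipschitz domain $\Omega\subset\R^3$. Its boundary $\Gamma$ consists of a flat top $\Gamma_1\subset\R^2$, a lateral part $\Gamma_2$ and a bottom $\Gamma_3$. A spot centered at $\xi$ supplies the flux $\Phi(x,\xi)=\Phi_0\exp(-2|x-\xi|^2/R^2)$. The temperature $y=S(\gamma)$ produced by a path $\gamma$ is the weak solution of
\begin{equation}\label{eq:state}
\begin{cases}
\rho c\,\partial_ty-\kappa\Delta y=0&\text{in }\Omega\times(0,T),\\
\kappa\partial_ny+h_0y=\mathbf 1_{\Gamma_1}\Phi(x,\gamma(t))+\mathbf 1_{\Gamma_3}h_0y_B&\text{on }\Gamma\times(0,T),\\
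y(0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Given the compact cross section $\Gamma_S\subset\Gamma_1$, the admissible paths are
\[
\Uad=\{\gamma\in H^1(0,T;\R^2);\ \gamma([0,T])\subset\Gamma_S\}.
\]
The problem is to minimize
\begin{equation}\label{eq:problem}
\hat J_r(\gamma,\tau)=j(S(\gamma),\tau)+\frac{\lambda_\gamma}2\int_0^T|\gamma'|^2\d t
\quad\text{over }\Uad\times[3r,T],
\end{equation}
where $\tau$ is the treatment time and
\begin{align*}
j(y,\tau)={}&\frac{\lambda_Q}{2r}\int_{(\tau-r)/2}^{(\tau+r)/2}\|y-y_Q\|_{L^2(\Omega)}^2\d t
+\frac{\lambda_\Omega}{2r}\int_{\tau-r}^{\tau}\|y-y_\Omega\|_{L^2(\Omega)}^2\d t\\
&+\frac12\int_0^T\|\nabla y\|_{L^2(\Omega)}^2\d t+\beta_T\tau .
\end{align*}

Hmede, Paquet and Wachsmuth \cite{HPW} treat the case $\Gamma_S=\{g\le0\}$, where $g\in C^3(\R^2)$ has $0$ as a regular value. They prove that the Hessian of the Lagrangian is nonnegative on the critical cone at a local minimizer, and that its positivity at a stationary point implies quadratic growth in $H^1\times\R$. They also show that locally optimal paths lie in $H^2$, and they ask whether stationary paths do.

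Cross sections of actual parts have corners. The purpose of this paper is to obtain no-gap conditions when $\Gamma_S$ is only Lipschitz. The statement itself has to change. A path that bends around a reentrant corner has a kink. Delaying the kink by $\eps$ changes the cost by $O(\eps^2)$, while the path moves by a distance of order $\sqrt\eps$ in $H^1$. Hence quadratic growth in $H^1$ fails, and the relevant direction has a jump. Along a general Lipschitz boundary, the kinks need not be isolated.

We therefore vary a path $\bg$ by a displacement $u$ and a time shift $\sigma$ simultaneously. After division by $\lambda_\gamma$, the second variation in the direction $(u+\sigma\bg',\theta)$ turns out to be
\[
\int_0^T|u'+\sigma'\bg'+\sigma P|^2\d t+\int\sigma^2P\cdot\d\mu+\KK(u)+F''[u+\sigma\bg',\theta]^2 .
\]
Here $P$ and $F''$ are the first and second derivatives of the thermal part of the cost, and the measure $\mu$ is the reaction of the boundary. The curvature term $\KK$ involves only the smooth part of $\partial\Gamma_S$. The resulting necessary condition holds for every Lipschitz cross section. For the sufficient condition, we assume that the laser does not start, stop or end at a rough boundary point. There are no such points in the setting of \cite{HPW}, so the theorems of that paper are included. We assume neither strict complementarity nor any structure of the contact set.

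Several earlier works are related to ours. Christof and Wachsmuth \cite{CW} give no-gap conditions for abstract closed sets. Their curvature functional is defined by an infimum over sequences, and their theorem, applied in $H^1$, characterizes the growth property that fails at a kink. Discontinuous critical variations and point terms in the second variation are known from the theory of broken extremals of Milyutin and Osmolovskii \cite{MO,Osm}. Agrachev and Motta \cite{AM} study piecewise regular extremals and also use the classical device of reparametrizing time. In those works there are finitely many breaks, and they are not caused by a state constraint. Second-order regularity of constrained curves is known for Lagrangian systems on $p$-convex sets \cite{Can} and for minimizers in smooth domains \cite{CCC}. Our answer to the regularity question of \cite{HPW} is a result of the same kind.

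The paper is organized as follows. Section~\ref{sec:prelim} contains the assumptions and an expansion of the cost. Section~\ref{sec:first} deals with first-order conditions and regularity. In Section~\ref{sec:time} we compute the effect of a change of time, and we show that every competitor can be brought into a form to which this computation applies. Section~\ref{sec:cone} introduces the critical cone and constructs feasible variations. The main theorems are stated and proved in Section~\ref{sec:main}. The appendix gives two examples and describes the case that remains open.

\section{\textbf{Setting and preliminary results}}\label{sec:prelim}

\subsection{\textbf{Standing assumptions}}
The data are as in the second-order part of \cite{HPW}. All constants are positive, except that $\beta_T\ge0$, and $3r<T$. We assume $y_0\in L^2(\Omega)$, $y_B\in H^1(0,T;L^2(\Gamma_3))$ and $y_Q,y_\Omega\in C([0,T];L^2(\Omega))$. Moreover, $y_Q$ and $y_\Omega$ are of class $C^1$ in time on $[r,2T/3]$ and $[2r,T]$, respectively. Then $\hat J_r$ is of class $C^2$ on $H^1(0,T;\R^2)\times[3r,T]$, see \cite[Section~2.3]{HPW}. Local minimizers are understood in the topology of $H^1\times\R$.

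\emph{The set $\Gamma_S$ is the closure of a bounded open set with Lipschitz boundary.} To single out a smooth part of the boundary, we fix an open set $O\subset\R^2$, possibly empty, and finitely many functions $g_i\colon O\to\R$ such that
\begin{itemize}
\item[(G1)] $\Gamma_S\cap O=\{x\in O;\ g_i(x)\le0\text{ for all }i\}$;
\item[(G2)] at each $x\in\Gamma_S\cap O$, the gradients $\nabla g_i(x)$ with $g_i(x)=0$ are linearly independent;
\item[(G3)] locally, each $g_i$ is the sum of a $C^2$ function and a function $x\mapsto\varphi(a\cdot x)$ with $\varphi\in C^{1,1}(\R)$ and $a\in\R^2$.
\end{itemize}
Such a description exists locally along a $C^{1,1}$ arc and at a convex corner between two such arcs. The points of $\partial\Gamma_S\setminus O$ are called \emph{rough}.

\subsection{\textbf{Inward directions}}
For $x\in\Gamma_S$, the hypertangent cone $\HH(x)$ consists of all $d\in\R^2$ for which there is $\delta>0$ with
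\[
x'+sd'\in\Gamma_S\quad\text{whenever }x'\in\Gamma_S,\ |x'-x|<\delta,\ |d'-d|<\delta,\ 0<s<\delta ,
\]
see \cite[Section~2.4]{Cla}. It is an open convex cone, and it is nonempty because the boundary is Lipschitz. The set $\{(x,d);\ d\in\HH(x)\}$ is open in $\Gamma_S\times\R^2$. We have $\HH(x)=\R^2$ at interior points, and
\begin{equation}\label{eq:Hsmooth}
\HH(x)=\{d;\ \nabla g_i(x)\cdot d<0\text{ whenever }g_i(x)=0\}\quad\text{for }x\in\Gamma_S\cap O.
\end{equation}
The points $x'+sd'$ in the definition are interior points. Consequently, for $x\in\partial\Gamma_S$ and $d\in\HH(x)$,
\begin{equation}\label{eq:out}
x-sd'\notin\Gamma_S\quad\text{for all $d'$ near $d$ and all small $s>0$}.
\end{equation}
In particular, $0\notin\HH(x)$ and $-d\notin\cl\HH(x)$.

From now on, $(\bg,\bt)$ is a fixed feasible point. Topological notions for sets of times are relative to $[0,T]$. We put
\begin{align*}
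A&=\{t;\ \bg(t)\in\partial\Gamma_S\},&U&=\{t;\ \bg(t)\in O\},\\
A_i&=\{t\in U;\ g_i(\bg(t))=0\},&B&=A\setminus U .
\end{align*}
Thus $B$ is the compact set of times at which the path is at a rough point, and $A\cap U=\bigcup_iA_i$. If $N$ is an open neighborhood of $B$, then $A\setminus N$ is a compact subset of $U$.

Using a partition of unity, we fix a smooth field $e\colon[0,T]\to\R^2$ with $e(t)\in\HH(\bg(t))$ for all $t$. The results hold for every such choice. By compactness, there is $\delta_0>0$ such that, for $t\in[0,T]$ and $-\delta_0\le n<\tilde n\le\delta_0$,
\begin{equation}\label{eq:fibre}
\bg(t)+ne(t)\in\Gamma_S\quad\Longrightarrow\quad\bg(t)+\tilde ne(t)\in\operatorname{int}\Gamma_S .
\end{equation}
Hence, for $t\in A$ and $|n|\le\delta_0$, the point $\bg(t)+ne(t)$ lies in $\Gamma_S$ if and only if $n\ge0$.

\subsection{\textbf{Expansion of the cost functional}}
We write $\|\cdot\|_q$ for the norm of $L^q(0,T)$ and normalize the cost as
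\[
f(\gamma,\tau)=\lambda_\gamma^{-1}\hat J_r(\gamma,\tau)=\tfrac12\|\gamma'\|_2^2+F(\gamma,\tau).
\]
The remainder in the Taylor expansion of $F$ must be controlled without using $\gamma'$.

\begin{proposition}\label{prop:F}
The functional $F$ is nonnegative and continuous for the norm of $L^2\times\R$. There are $P\in L^2(0,T;\R^2)\cap C((0,T];\R^2)$, $F_\tau\in\R$ and a continuous quadratic form $F''$ on $L^2(0,T;\R^2)\times\R$ such that
\[
\RR(\gamma,\tau)=F(\gamma,\tau)-F(\bg,\bt)-\int_0^TP\cdot(\gamma-\bg)\d t-F_\tau(\tau-\bt)
\]
has the following property. Let $(\gamma_k,\tau_k)=(\bg,\bt)+\eps_k(h_k,\theta_k)$ be feasible, with $0<\eps_k\to0$ and $(h_k,\theta_k)$ bounded in $L^\infty\times\R$. Then $\eps_k^{-2}\RR(\gamma_k,\tau_k)$ is bounded. It converges to $\frac12F''[h,\theta]^2$ if $(h_k,\theta_k)\to(h,\theta)$ in $L^2\times\R$.
\end{proposition}

\begin{proof}
Let $X=H^1(\Omega)$ and $W=L^2(0,T;X)\cap H^1(0,T;X^*)\hookrightarrow C([0,T];L^2(\Omega))$. Put $\Sigma_1=\Gamma_1\times(0,T)$. Let $S_0\colon L^2(\Sigma_1)\to W$ be the bounded linear operator that maps a flux on $\Sigma_1$ to the solution of \eqref{eq:state} with this flux and with $y_0=0$, $y_B=0$. All derivatives of $\Phi$ are bounded. Hence $S$ is Lipschitz from $L^2$ to $W$, and $F$ is continuous.

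Let $\bar y=S(\bg)$ and let $p\in W$ be the adjoint state, so that $j_y(\bar y,\bt)S_0\omega=\int_{\Sigma_1}p\,\omega$ for $\omega\in L^2(\Sigma_1)$. Define
\[
P(t)=\frac1{\lambda_\gamma}\int_{\Gamma_1}p(x,t)\nabla_\xi\Phi(x,\bg(t))\d x,\qquad F_\tau=\partial_\tau F(\bg,\bt).
\]
The quotients $v_k=(S(\gamma_k)-\bar y)/\eps_k$ are bounded in $W$. If $h_k\to h$ in $L^2$, they converge in $W$ to $v=S_0(\nabla_\xi\Phi(\cdot,\bg)\cdot h)$. Since $j$ is quadratic in $y$,
\begin{align*}
\lambda_\gamma\big(F(\gamma_k,\tau_k)-F(\bg,\bt)\big)
={}&\big(j(\bar y,\tau_k)-j(\bar y,\bt)\big)+\int_{\Sigma_1}p\,\big(\Phi(\cdot,\gamma_k)-\Phi(\cdot,\bg)\big)\\
&+\eps_k\big(j_y(\bar y,\tau_k)-j_y(\bar y,\bt)\big)v_k+\tfrac12\eps_k^2\,j_{yy}(\tau_k)[v_k]^2 .
\end{align*}
The first term is the increment of a $C^2$ function of $\tau$. In the second, Taylor's formula of order two has a uniform remainder $O(\eps_k^3)$. The third consists of integrals of $(\bar y-y_Q,v_k)_{L^2(\Omega)}$ and $(\bar y-y_\Omega,v_k)_{L^2(\Omega)}$ over intervals of length $O(\eps_k)$. These integrands are continuous and uniformly bounded, and they converge uniformly if $v_k\to v$. The assertions on $\RR$ follow, with
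\begin{align*}
\lambda_\gamma F''[h,\theta]^2={}&\int_{\Sigma_1}p\;h^\top\nabla_\xi^2\Phi(\cdot,\bg)h+j_{yy}(\bt)[v]^2+\theta^2\partial_\tau^2\hat J_r(\bg,\bt)\\
&+\frac{\lambda_Q\theta}{r}\Big[(\bar y-y_Q,v)_{L^2(\Omega)}\Big]_{(\bt-r)/2}^{(\bt+r)/2}
+\frac{2\lambda_\Omega\theta}{r}\Big[(\bar y-y_\Omega,v)_{L^2(\Omega)}\Big]_{\bt-r}^{\bt}.
\end{align*}

It remains to prove that $P$ is continuous. Let $L\colon X\to X^*$ be the operator of the symmetric coercive form $(\rho c)^{-1}(\kappa\int_\Omega\nabla y\cdot\nabla z+h_0\int_\Gamma yz)$. The state equation reads $\bar y'+L\bar y=\ell$ with $\ell\in H^1(0,T;X^*)$. Duhamel's formula for $\bar y-L^{-1}\ell$ gives $\|\bar y(t)\|_X\le Ct^{-1/2}$. The adjoint equation reads $-p'+Lp=\ell^*$, $p(T)=0$, where $\rho c\,\ell^*$ represents $j_y(\bar y,\bt)$. Thus $\ell^*\in L^\infty(\delta,T;X^*)$ for every $\delta>0$.

By the spectral theorem, $\|\exp(-sL)\|_{X^*\to L^2(\Omega)}\le Cs^{-1/2}$ and $\|\exp(-sL)\|_{X^*\to X}\le Cs^{-1}$. The trace inequality $\|z\|_{L^2(\Gamma)}^2\le C\|z\|_{L^2(\Omega)}\|z\|_X$, see \cite[Theorem~1.5.1.10]{Gri}, then gives
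$\|\exp(-sL)\|_{X^*\to L^2(\Gamma)}\le Cs^{-3/4}$.
So, on $[\delta,T]$, the trace of
\[
p(t)=\int_0^{T-t}\exp(-sL)\,\ell^*(t+s)\d s
\]
is the convolution of an integrable kernel with a bounded function. It is therefore continuous with values in $L^2(\Gamma)$.
\end{proof}

Only the properties in Proposition~\ref{prop:F} are used below. With
$\II(\gamma)=\int_0^T(\frac12|\gamma'|^2+P\cdot\gamma)\d t$ we have
\begin{equation}\label{eq:split}
f(\gamma,\tau)-f(\bg,\bt)=\II(\gamma)-\II(\bg)+F_\tau(\tau-\bt)+\RR(\gamma,\tau).
\end{equation}

\section{\textbf{Stationary points and regularity of their trajectories}}\label{sec:first}

We denote tangent cones by $\TT$ and polar cones by $(\cdot)^\circ$.

\begin{definition}
The point $(\bg,\bt)$ is \emph{stationary} if the following conditions hold.
\begin{itemize}
\item[(S1)] $F_\tau\theta\ge0$ for all $\theta\in\TT_{[3r,T]}(\bt)$. The extension of $\bg'$ by zero has a right-continuous representative $V\colon\R\to\R^2$ of bounded variation, and
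\[
\d V=P\d t+\mu\quad\text{on }[0,T],
\]
where $\mu=\nu|\mu|$ with $\nu(t)\in\HH(\bg(t))^\circ$ for $|\mu|$-a.e.\ $t$.
\item[(S2)] $E=\frac12|V|^2$ is absolutely continuous on $(0,T)$, and $E'=P\cdot V$.
\item[(S3)] If $t\in A\cap(0,T)$ and $E(t)>0$, then
\[
\det(V(t-),d)\,\det(V(t+),d)>0\quad\text{for all }d\in\HH(\bg(t)).
\]
\end{itemize}
\end{definition}

The multiplier $\mu$ is unique and concentrated on $A$, and $\nu\cdot e<0$ holds $|\mu|$-a.e. Condition (S2) is the energy balance. Condition (S3) says that a moving laser does not turn back at the boundary.

\begin{proposition}\label{prop:first}
Every local minimizer is stationary.
\end{proposition}

\begin{proof}
\underline{First step}: (S1). The condition on $F_\tau$ is clear. Put $\ell(u)=\int_0^T(\bg'\cdot u'+P\cdot u)\d t$ for $u\in H^1$. If $u(t)\in\HH(\bg(t))$ for all $t$, then $\bg+\eps u\in\Uad$ for small $\eps>0$, so $\ell(u)\ge0$. Taking $u=e\pm v$ with $\|v\|_\infty$ small shows that $\ell$ is bounded for the supremum norm. Hence $\ell(u)=-\int u\cdot\d\mu$ for a measure $\mu$ on $[0,T]$. This is the asserted equation for $\d V$.

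For $d\in\mathbb Q^2$, take $u=\zeta d+\delta e$, where $\zeta\ge0$ is smooth and supported in the open set $\{t;\ d\in\HH(\bg(t))\}$. Letting $\delta\downarrow0$ gives $\nu\cdot d\le0$ $|\mu|$-a.e.\ on that set. This proves the condition on $\nu$.

\underline{Second step}: (S2). For $\sigma\in C_c^\infty(0,T)$, the feasible paths $\bg\circ(\id+\eps\sigma)$ tend to $\bg$ in $H^1$ as $\eps\to0$. We change variables in the kinetic term and differentiate the cost at $\eps=0$. The result is $\int_0^T(E\sigma'+\sigma P\cdot V)\d t=0$.

\underline{Third step}: (S3). Put $x=\bg(t)$ and $v_\pm=\pm V(t\pm)$. Then $|v_-|=|v_+|>0$ and $\bg(t\pm s)=x+sv_\pm+o(s)$ as $s\downarrow0$. We must show that $\omega(d)=\det(v_-,d)\det(v_+,d)$ is negative on $\HH(x)$.

Suppose that $\omega(d)>0$ for some $d\in\HH(x)$, and let $c_\pm=|\det(v_\pm,d)|^{-1}$. By the intermediate value theorem, there are $s_\pm=c_\pm\eps+o(\eps)$ for which the two numbers $\det(\bg(t\pm s_\pm)-x,d)$ coincide. The chord joining the points $\bg(t\pm s_\pm)$ is then parallel to $d$, so it lies in $\Gamma_S$ for small $\eps$. Replace $\bg$ on $[t-s_-,t+s_+]$ by this chord, traversed at constant speed. The new paths tend to $\bg$ in $H^1$. The term $F$ changes by $O(\eps^2)$, and the kinetic term changes by
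\[
\frac{\eps}{2(c_++c_-)}\Big(|c_+v_+-c_-v_-|^2-(c_++c_-)^2|v_+|^2\Big)+o(\eps).
\]
The bracket is negative, because $\omega(d)>0$ excludes $v_-=-v_+$. This contradicts minimality. Hence $\omega\le0$ on the open set $\HH(x)$.

If $\omega(d)=0$ for some $d\in\HH(x)$, then $\nabla\omega(d)=0$, so both $v_\pm$ are parallel to $d$. The case $v_-=v_+$ is incompatible with $\omega\le0$ near $d$. In the case $v_-=-v_+$, one of the two vectors is a positive multiple of $-d$, which contradicts \eqref{eq:out}.
\end{proof}

\begin{theorem}\label{thm:reg}
Assume \textup{(S1)}. Then $V$ is continuous at every point of $U$, and $\nabla g_i(\bg)\cdot V=0$ on $A_i$. There are functions $m_i\ge0$, vanishing outside $A_i$, such that
\[
\mu=\sum_im_i\nabla g_i(\bg)\d t\quad\text{on }U,
\]
and $m_i\le C(1+|P|)$ on each compact subset of $U$.

If $B=\emptyset$, then \textup{(S2)} and \textup{(S3)} hold as well, $\bg'(0)=\bg'(T)=0$, and $\bg\in H^2(0,T;\R^2)\cap W^{2,\infty}(\delta,T;\R^2)$ for every $\delta>0$.
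\end{theorem}

\begin{proof}
By \eqref{eq:Hsmooth} and Farkas' lemma, $\nu=\sum_ic_i\nabla g_i(\bg)$ holds $|\mu|$-a.e.\ on $U$, with $c_i\ge0$ vanishing outside $A_i$. By (G2), the $c_i$ are measurable and locally bounded.

For $t\in A_i$, feasibility gives
\[
\nabla g_i(\bg(t))\cdot V(t+)\le0\le\nabla g_i(\bg(t))\cdot V(t-).
\]
This includes $t=0$ and $t=T$, since $V(0-)=V(T+)=0$. For $t\in U$, the jump $V(t+)-V(t-)=\mu(\{t\})$ is a nonnegative combination of the active gradients. Its scalar product with itself is therefore nonpositive, and it vanishes.

It follows that $G_i=\nabla g_i(\bg)\cdot V$ is continuous and locally of bounded variation on $U$, and that it vanishes on $A_i$. The derivative of a continuous function of bounded variation, restricted to a level set of that function, is the zero measure \cite[Proposition~3.92]{AFP}. The product rule thus yields
\begin{equation}\label{eq:mult}
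\nabla g_i(\bg)\cdot\mu=-\big(\nabla g_i(\bg)\cdot P+(\nabla g_i\circ\bg)'\cdot V\big)\d t\quad\text{on }A_i .
\end{equation}
We multiply by $c_i$ and sum over $i$. The left-hand side becomes $\nu\cdot\mu=|\mu|$, so $|\mu|\le C(1+|P|)\d t$ locally in $U$. This proves the first part.

If $B=\emptyset$, then $\mu$ is concentrated on the compact set $A\subset U$. Hence $|\d V|\le C(1+|P|)\d t$ on $[0,T]$, which gives the regularity, the boundary values and (S2). At $t\in A_i$, the vector $V(t)$ is orthogonal to $\nabla g_i(\bg(t))$, whereas no $d\in\HH(\bg(t))$ is. This gives (S3).
\end{proof}

In the setting of \cite{HPW} we may take $O=\R^2$. Then (S1) is the KKT system of that paper, with $\mu=\lambda_\gamma^{-1}\nabla g(\bg)\bar\lambda$. Theorem~\ref{thm:reg} therefore answers the question in the appendix of \cite{HPW} affirmatively.

\section{\textbf{Changes of the time variable}}\label{sec:time}

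In this section and the next, $(\bg,\bt)$ is stationary.

\subsection{\textbf{The effect on the cost}}

\begin{lemma}\label{lem:exp}
Let $0<\eps_k\to0$ and $u_k\in H^1(0,T;\R^2)$. Let $\sigma_k\in H^1(0,T)$ be bounded in $L^\infty$ and vanish outside a fixed interval $[\delta,T-\delta]$, $\delta>0$. Assume that $\psi_k=\id+\eps_k\sigma_k$ is nondecreasing, and put
\[
\eta_k=\bg\circ\psi_k+\eps_ku_k,\qquad w_k=u_k'+\sigma_k'\,V\circ\psi_k,\qquad\phi_k(s)=\min\psi_k^{-1}(\{s\}).
\]
Then
\begin{equation}\label{eq:exp}
\frac{\II(\eta_k)-\II(\bg)}{\eps_k^2}=\frac12\|w_k\|_2^2-\frac1{\eps_k}\int u_k\circ\phi_k\cdot\d\mu+\Lambda_k,
\end{equation}
where $|\Lambda_k|\le C(1+\|u_k'\|_2+\|\sigma_k'\|_2)$.

If $(u_k,\sigma_k)\rightharpoonup(u,\sigma)$ in $H^1$, then $w_k\rightharpoonup w=u'+\sigma'V$ and $(\eta_k-\bg)/\eps_k\to u+\sigma V$ in $L^2$, and
\begin{equation}\label{eq:Lambda}
\Lambda_k\to\frac12\|w+\sigma P\|_2^2-\frac12\|w\|_2^2+\frac12\int\sigma^2P\cdot\d\mu .
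\end{equation}
\end{lemma}

\begin{proof}
\underline{First step}: an identity. We omit the index $k$. Since $\psi$ is monotone and absolutely continuous, the chain rule and the substitution rule apply. Thus $\eta'=V\circ\psi+\eps w$ and
\[
\tfrac12|\eta'|^2=(E\circ\psi)\psi'+\eps(E\circ\psi)\sigma'+\eps(V\circ\psi)\cdot u'+\tfrac12\eps^2|w|^2 .
\]
The first term has integral $\int E\d t$. By (S2),
\[
\int(E\circ\psi)\sigma'\d t=\int(E\circ\psi-E)\sigma'\d t-\int\sigma P\cdot V\d t .
\]
Put $\Pi(s)=\int_0^sP\d t$. Then $V(s)=\Pi(s)+\mu([0,s])$ and $V(T)=0$. Since $s\le\psi(t)$ is equivalent to $\phi(s)\le t$, Fubini's theorem gives
\[
\int\mu([0,\psi(t)])\cdot u'(t)\d t=\int\big(u(T)-u\circ\phi\big)\cdot\d\mu .
\]
Also $\int P\cdot u\d t=\Pi(T)\cdot u(T)-\int\Pi\cdot u'\d t$. The terms with $u(T)$ cancel, and we obtain \eqref{eq:exp} with
\begin{equation}\label{eq:three}
\Lambda=\int\frac{\Pi\circ\psi-\Pi}{\eps}\cdot u'\d t+\int\frac{E\circ\psi-E}{\eps}\,\sigma'\d t
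+\int P\cdot\frac{\bg\circ\psi-\bg-\eps\sigma V}{\eps^2}\d t .
\end{equation}

\underline{Second step}: the bound. The map $\psi_k$ sends $[\delta,T-\delta]$ onto itself and is the identity elsewhere. On this interval $P$ is continuous, so $\Pi$ and $E$ are Lipschitz. Hence the first two quotients in \eqref{eq:three} are uniformly bounded.

For the third term, let $K(\xi,a)=|a-\xi|$ if $\xi$ lies strictly between $0$ and $a$, and $K(\xi,a)=0$ otherwise. At each continuity point $t$ of $V$,
\[
\bg(t+a)-\bg(t)-aV(t)=\int K(s-t,a)\d V(s).
\]
By Fubini's theorem and the substitution $t=s-\eps_k\xi$, the third term equals
\begin{equation}\label{eq:kernel}
\int\Big(\int_\R K\big(\xi,\sigma_k(s-\eps_k\xi)\big)P(s-\eps_k\xi)\d\xi\Big)\cdot\d V(s),
\end{equation}
with all functions extended by zero. The inner integral is uniformly bounded. This proves the bound on $\Lambda_k$.

\underline{Third step}: the limit. Now $u_k\to u$ and $\sigma_k\to\sigma$ uniformly. The following limits hold boundedly and almost everywhere:
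\begin{gather*}
V\circ\psi_k\to V,\qquad\frac{\bg\circ\psi_k-\bg}{\eps_k}\to\sigma V,\\
\frac{\Pi\circ\psi_k-\Pi}{\eps_k}\to\sigma P,\qquad\frac{E\circ\psi_k-E}{\eps_k}\to\sigma P\cdot V .
\end{gather*}
The first two give the assertions on $w_k$ and $\eta_k$. For every $s$, the inner integral in \eqref{eq:kernel} tends to $\frac12\sigma(s)^2P(s)$. Therefore
$\Lambda_k\to\int\sigma P\cdot w\d t+\frac12\int\sigma^2P\cdot\d V$. Inserting $\d V=P\d t+\mu$ gives \eqref{eq:Lambda}.
\end{proof}

\subsection{\textbf{A normal form for competitors}}
The sufficient condition will be proved under the assumption
\begin{equation}\label{eq:A}\tag{A}
B\subset(0,T)\quad\text{and}\quad E>0\text{ on }B .
\end{equation}

\begin{remark}\label{rem:A}
Let $Z=\{0,T\}\cup\{t\in(0,T);\ E(t)=0\}$. Suppose that each point of $\bg(Z)\cap\partial\Gamma_S$ lies inside a $C^{1,1}$ arc of the boundary or is a convex corner between two such arcs. Then $O$ can be chosen so that \eqref{eq:A} holds. Indeed, $\bg$ is Lipschitz and $\bg'=0$ a.e.\ on $Z$. So the compact set $\bg(Z)\cap\partial\Gamma_S$ has length zero and is totally disconnected. It can be covered by finitely many disjoint open sets, each so small that $\Gamma_S$ is described in it by one or two graphs. Take their union for $O$, with $g_2=-1$ where one graph suffices.

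In particular, \eqref{eq:A} is no restriction if the boundary is piecewise $C^{1,1}$ and has no reentrant corner.
\end{remark}

The next lemma writes an arbitrary competitor in the form required by Lemma~\ref{lem:exp}, with a displacement parallel to $e$ near $B$. The parts on which the competitor runs backwards have to be removed first.

\begin{lemma}\label{lem:normal}
Assume \eqref{eq:A}. Let $\gamma_k\in\Uad$ converge to $\bg$ in $H^1$, and let $\|\gamma_k-\bg\|_\infty\le C\eps_k$ with $0<\eps_k\to0$. Then there are an open set $N\supset B$ and, for large $k$, functions $u_k,\sigma_k$ as in Lemma~\ref{lem:exp} with the following properties, where $z_k=(\gamma_k-\eta_k)/\eps_k$.
\begin{itemize}
\item[(a)] $\eta_k\in\Uad$, and $u_k(\phi_k(s))\in\R e(s)$ for all $s\in N$.
\item[(b)] $\|u_k\|_\infty\le C$, and $|u_k'|+|\sigma_k'|\le C(1+|w_k|)$ a.e.
\item[(c)] $\eps_k^{-2}(\II(\gamma_k)-\II(\eta_k))\ge\frac14\|z_k'\|_2^2-o(1)$ and $\|z_k\|_\infty\le C\eps_k^{1/2}\|z_k'\|_2$.
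\item[(d)] If a subsequence of $(u_k,\sigma_k)$ converges uniformly to $(u,\sigma)$ and $u+\sigma V=0$ a.e., then $u=0$ and $\sigma=0$.
\end{itemize}
If $B=\emptyset$, one can take $\sigma_k=0$.
\end{lemma}

\begin{proof}
If $B=\emptyset$, take $N=\emptyset$, $\sigma_k=0$ and $\eta_k=\gamma_k$. Otherwise let $D=\det(V,e)$. By \eqref{eq:A} and (S3), the two one-sided limits of $D$ at a point of $B$ are nonzero and have the same sign. Hence $B$ is covered by the interiors of finitely many disjoint compact intervals in $(0,T)$, near each of which $D$ has constant sign and $|D|\ge c_0>0$. We call these intervals windows. Choose an open set $N\supset B$ whose closure lies in the union of their interiors. In the first two steps we work on one window $[a,b]$, say with $D\ge c_0$.

\underline{First step}: projection along $e$. Let $\Theta(x,s)=\det(\bg(s)-x,e(s))$. This function is Lipschitz in $s$, and
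\[
\partial_s\Theta(x,s)=D(s)+\det(\bg(s)-x,e'(s))\ge c_0/2
\]
for a.e.\ $s$, as long as $|s-t|\le\delta_1$ and $|x-\bg(t)|\le\delta_1$ for some $t\in[a,b]$. Here $\delta_1>0$ is fixed and small. Since $\Theta(\gamma_k(t),t)=O(\eps_k)$, the function $\Theta(\gamma_k(t),\cdot)$ has exactly one zero $\pi_k(t)$ in $[t-\delta_1,t+\delta_1]$, and
\begin{equation}\label{eq:pi}
|\pi_k(t)-t|\le C\eps_k .
\end{equation}
The same lower bound gives $|\pi_k(t)-\pi_k(\tilde t)|\le C|\gamma_k(t)-\gamma_k(\tilde t)|$ for $|t-\tilde t|\le\delta_1/2$. Thus $\pi_k\in H^1(a,b)$. The vector $\gamma_k(t)-\bg(\pi_k(t))$ is parallel to $e(\pi_k(t))$ and has length $O(\eps_k)$.

\underline{Second step}: removal of the backward parts. Let $b_k$ be a maximum point of $\pi_k$ on $[a,b]$. By \eqref{eq:pi}, $b-b_k\le C\eps_k$. On $[a,b_k]$ define
\[
\psi_k(t)=\max_{[a,t]}\pi_k .
\]
This function is nondecreasing and belongs to $H^1$. The set $\{\pi_k<\psi_k\}$ is an open subset of $(a,b_k)$. On each of its components $I=(t_1,t_2)$, the function $\psi_k$ has the constant value $s=\pi_k(t_1)=\pi_k(t_2)$. Hence $|I|\le C\eps_k$, and both $\gamma_k(t_1)$ and $\gamma_k(t_2)$ lie on the line $\bg(s)+\R e(s)$. By \eqref{eq:fibre}, the segment between them lies in $\Gamma_S$. Moreover,
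\[
\det\Big(\int_I\gamma_k'\d t,\,e(s)\Big)=0,\qquad\det\Big(\int_IV\d t,\,e(s)\Big)\ge\frac{c_0}2|I| .
\]
It follows that $|I|\le C\int_I|\gamma_k'-V|\d t$. Summing over all components gives
\begin{equation}\label{eq:cubes}
\sum_I|I|^3\le C\eps_k^2\,\|\gamma_k'-V\|_1=o(\eps_k^2).
\end{equation}

Let $\eta_k$ be the affine interpolant of $\gamma_k$ on each component $I$ in each window, and let $\eta_k=\gamma_k$ elsewhere. Affine interpolation does not increase the $L^2$ norm of the derivative, so $\eta_k\in\Uad$. The function $z_k$ belongs to $H_0^1(I)$ on each $I$ and vanishes elsewhere. Therefore
\[
\frac{\II(\gamma_k)-\II(\eta_k)}{\eps_k^2}=\frac12\|z_k'\|_2^2+\frac1{\eps_k}\int P\cdot z_k\d t .
\]
On $I$ we have $|z_k|\le|I|^{1/2}\|z_k'\|_{L^2(I)}$, and $P$ is bounded on the windows. So the last term is at most $C\eps_k^{-1}(\sum_I|I|^3)^{1/2}\|z_k'\|_2$ in absolute value. Now (c) follows from \eqref{eq:cubes}.

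\underline{Third step}: definition of $u_k$ and $\sigma_k$. On each $[a,b_k]$ put $\sigma_k=(\psi_k-\id)/\eps_k$, which is bounded by \eqref{eq:pi}. Fix $\delta>0$ such that all windows lie in $(\delta,T-\delta)$. Put $\sigma_k=0$ outside this interval, and interpolate affinely on the remaining gaps. The lengths of the gaps are bounded below, so $|\sigma_k'|\le C$ on them. Thus $\psi_k=\id+\eps_k\sigma_k$ is nondecreasing on $[0,T]$ for large $k$.

Define $u_k=(\eta_k-\bg\circ\psi_k)/\eps_k$. These functions lie in $H^1$ and are uniformly bounded. On $[a,b_k]$ we have $u_k=n_k\,e\circ\psi_k$, with $n_k\in H^1$ uniformly bounded. Since $|\phi_k(s)-s|\le C\eps_k$, this proves (a).

On $[a,b_k]$ we compute
\[
\det(w_k,e\circ\psi_k)=\sigma_k'\,D\circ\psi_k+n_k(1+\eps_k\sigma_k')\det(e',e)\circ\psi_k .
\]
Since $|D\circ\psi_k|\ge c_0$, we get $|\sigma_k'|\le C(1+|w_k|)$ for large $k$. On the gaps this estimate is already known. Together with $u_k'=w_k-\sigma_k'V\circ\psi_k$, it proves (b).

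In the situation of (d), $u$ is parallel to $e$ on the windows. There $0=\det(u+\sigma V,e)=\sigma D$, so $\sigma=0$. By the affine interpolation, $\sigma=0$ everywhere, and then $u=0$.
\end{proof}

\section{\textbf{The critical cone and feasible variations}}\label{sec:cone}

\subsection{\textbf{The second variation}}

\begin{definition}
Let $\CC_0$ be the set of all $u\in H^1(0,T;\R^2)$ such that
\begin{itemize}
\item[(C1)] $u(t)\in\cl\HH(\bg(t))$ for all $t$;
\item[(C2)] $\int u\cdot\d\mu=0$;
\item[(C3)] $u(t)\in\R e(t)$ for all $t$ in some neighborhood of $B$.
\end{itemize}
The \emph{critical cone} $\CC$ consists of the triples $(u,\sigma,\theta)$ for which $u\in\CC_0$, $\sigma\in H^1(0,T)$ has compact support in $(0,T)$, $\theta\in\TT_{[3r,T]}(\bt)$ and $F_\tau\theta=0$.
\end{definition}

For $u\in\CC_0$ we have $u\cdot\nu=0$ $|\mu|$-a.e. Hence $m_i\nabla g_i(\bg)\cdot u=0$ a.e.\ in $U$. Since $\nu\cdot e<0$, we also have $u=0$ on $N\cap\supp\mu$ for every open set $N$ on which $u\in\R e$.

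For $t\in U$ and small $v\in\R^2$, let
\[
\Delta_i(t,v)=g_i(\bg(t)+v)-g_i(\bg(t))-\nabla g_i(\bg(t))\cdot v .
\]
Uniformly for $t$ in a compact subset of $U$,
\begin{equation}\label{eq:Delta}
|\Delta_i(t,v)-\Delta_i(t,\tilde v)|\le C(|v|+|\tilde v|)\,|v-\tilde v| .
\end{equation}
For $u\in\CC_0$ we define
\[
\KK_\eps(u)=\frac2{\eps^2}\sum_i\int_{A_i}\Delta_i(t,\eps u(t))\,m_i(t)\d t,\qquad\KK(u)=\liminf_{\eps\downarrow0}\KK_\eps(u).
\]
The integrands vanish near $B$, so $\KK(u)$ is finite. If the $g_i$ are of class $C^2$, then
\[
\KK(u)=\sum_i\int_{A_i}u^\top\nabla^2g_i(\bg)\,u\;m_i\d t .
\]
The \emph{second variation} at $(u,\sigma,\theta)\in\CC$ is
\begin{equation}\label{eq:Q}
\QQ(u,\sigma,\theta)=\|u'+\sigma'V+\sigma P\|_2^2+\int\sigma^2P\cdot\d\mu+\KK(u)+F''[u+\sigma V,\theta]^2 .
\end{equation}

\subsection{\textbf{Construction of feasible variations}}
There are locally Lipschitz fields $d_i\colon U\to\R^2$ such that, for all $i$ and $l$,
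\begin{equation}\label{eq:dual}
\nabla g_l(\bg)\cdot d_i=\delta_{il}\quad\text{in a neighborhood of }A_l .
\end{equation}
Indeed, near $t_0\in U$ only constraints active at $t_0$ can be active. There we take a dual system to their gradients, which exists by (G2), and we put $d_i=0$ for the other indices. A locally finite partition of unity on $U$ preserves \eqref{eq:dual}.

Given an open set $N\supset B$, a \emph{cutoff for $N$} is a smooth function $\chi\colon[0,T]\to[0,1]$ that has compact support in $U$ and equals $1$ near $A\setminus N$. It vanishes near $B$.

The next lemma adapts the truncation argument used by Mignot \cite{Mig} and Haraux \cite{Har} to prove polyhedricity.

\begin{lemma}\label{lem:dense}
Every $u\in\CC_0$ is the limit in $H^1$ of elements $\tilde u\in\CC_0$ such that $\KK(\tilde u)\to\KK(u)$ and
\begin{equation}\label{eq:radial}
\tilde u\in[0,\infty)\,e\ \text{ near }B,\qquad\nabla g_l(\bg)\cdot\tilde u\le0\ \text{ near }A_l\text{ for every }l .
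\end{equation}
\end{lemma}

\begin{proof}
We use twice that $\min(a,\delta)\to0$ in $H^1$ as $\delta\downarrow0$ if $0\le a\in H^1$.

On an open set $N_0\supset B$ we can write $u=ne$ with $n\in H^1$. By (C1), $n\ge0$ on $A\cap N_0$. Let $\zeta$ be smooth, supported in $N_0$ and equal to $1$ near $B$. The function $u+\zeta\min(n^-,\delta)e$ agrees with $u$ on $A$, equals $n^+e$ near $B$, and tends to $u$ in $H^1$. We may therefore assume that $u\in[0,\infty)e$ on an open set $N\supset B$.

Let $\chi$ be a cutoff for $N$, put $a_i=\nabla g_i(\bg)\cdot u$, and define
\[
\tilde u=u-\chi\sum_i\min(a_i^+,\delta)\,d_i .
\]
Near a point $t\in A_l$ we have $\nabla g_l(\bg)\cdot\tilde u=a_l-\chi\min(a_l^+,\delta)$. On $A_l$ this equals $a_l$, so $\tilde u\in\CC_0$. If $t\in N$, then $a_l\le0$ near $t$ by \eqref{eq:Hsmooth}. If $t\notin N$, then $\chi=1$ and $a_l<\delta$ near $t$. In both cases $\nabla g_l(\bg)\cdot\tilde u\le0$ near $t$. Finally, $\tilde u\to u$ in $H^1$ as $\delta\downarrow0$, and $\KK(\tilde u)\to\KK(u)$ by \eqref{eq:Delta} on $\supp\chi$.
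\end{proof}

\begin{lemma}\label{lem:rec}
Let $u\in\CC_0$ satisfy \eqref{eq:radial}. For small $\eps>0$ there are $u^\eps$ such that $\bg+\eps u^\eps\in\Uad$ and, as $\eps\downarrow0$,
\[
u^\eps\to u\text{ in }H^1,\qquad-\frac2\eps\int u^\eps\cdot\d\mu=\KK_\eps(u)+o(1).
\]
\end{lemma}

\begin{proof}
Let $N\supset B$ be an open set on which $u=ne$ with $n\ge0$ bounded, and let $\chi$ be a cutoff for $N$. Near $\supp\chi$ put $\varrho_i=\eps^{-1}\Delta_i(\cdot,\eps u)$, which is $O(\eps)$ uniformly. Define
\[
u^\eps=u-\chi\sum_i(\varrho_i+\eps^{3/2})\,d_i .
\]

\underline{First step}: feasibility. For small $\eps$ we have $\bg+\eps u\in\Gamma_S$ wherever $\chi<1$. On $N$ this follows from \eqref{eq:fibre}, and the rest of $\{\chi<1\}$ has positive distance from $A$. So we only have to check that $g_l(\bg+\eps u^\eps)\le0$ on $\supp\chi$.

Let $U_l$ be an open neighborhood of $A_l$ on which \eqref{eq:dual} holds and $\nabla g_l(\bg)\cdot u\le0$. On the compact set $\supp\chi\setminus U_l$, the function $g_l(\bg)$ is negative, and the claim is clear. On $\supp\chi\cap U_l$,
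\begin{align*}
g_l(\bg+\eps u^\eps)&=g_l(\bg+\eps u)-\chi\big(\eps\varrho_l+\eps^{5/2}+O(\eps^3)\big)\\
&=(1-\chi)\,g_l(\bg+\eps u)+\chi\big(g_l(\bg)+\eps\nabla g_l(\bg)\cdot u-\eps^{5/2}+O(\eps^3)\big)\le0 .
\end{align*}

\underline{Second step}: convergence. Almost everywhere on $\supp\chi$,
\[
\varrho_i'=\frac{\nabla g_i(\bg+\eps u)-\nabla g_i(\bg)}{\eps}\cdot V-(\nabla g_i\circ\bg)'\cdot u+\big(\nabla g_i(\bg+\eps u)-\nabla g_i(\bg)\big)\cdot u' .
\]
The last term tends to $0$ in $L^2$. The first two terms are uniformly bounded, and we claim that their sum tends to $0$ a.e. For the $C^2$ summand in (G3), this is the symmetry of the Hessian. For the summand $\varphi(a\cdot x)$, both terms vanish at times where $a\cdot\bg$ has derivative zero. At almost every other time, $\varphi'$ is differentiable at $a\cdot\bg(t)$, because the derivative of a Lipschitz function vanishes a.e.\ on the preimage of a null set. At such times the two terms cancel in the limit. Dominated convergence gives $u^\eps\to u$ in $H^1$.

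\underline{Third step}: the multiplier term. By (C2) and \eqref{eq:dual},
\[
-\int u^\eps\cdot\d\mu=\sum_i\int_{A_i}\chi\,(\varrho_i+\eps^{3/2})\,m_i\d t .
\]
The set $\{\chi<1\}\cap\supp\mu$ lies in $N$, so $u=0$ on it. The right-hand side therefore equals $\frac\eps2\KK_\eps(u)+O(\eps^{3/2})$.
\end{proof}

\section{\textbf{No-gap second-order conditions in Lipschitz cross sections}}\label{sec:main}

For a space $Y$ of paths and $\alpha\ge0$, consider the inequality
\begin{equation}\label{eq:growth}
f(\gamma,\tau)\ge f(\bg,\bt)+\frac\alpha2\big(\|\gamma-\bg\|_Y^2+|\tau-\bt|^2\big)
\end{equation}
for feasible $(\gamma,\tau)$. We speak of \emph{quadratic growth in $Y$} on a neighborhood of $(\bg,\bt)$ if \eqref{eq:growth} holds there with some $\alpha>0$. We begin with the sufficient condition.

\begin{theorem}\label{thm:suff}
Let $(\bg,\bt)$ be a stationary point that satisfies \eqref{eq:A} and
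\begin{equation}\label{eq:SSC}
\QQ(u,\sigma,\theta)>0\quad\text{for all }(u,\sigma,\theta)\in\CC\text{ with }(u+\sigma V,\theta)\ne0\text{ in }L^2\times\R .
\end{equation}
Let $q=1$, or let $1<q\le2$ and $\bg\in W^{2,q}(0,T;\R^2)$. Then quadratic growth in $W^{1,q}$ holds on an $L^1\times\R$ neighborhood of $(\bg,\bt)$. If $B=\emptyset$, it suffices to assume \eqref{eq:SSC} for $\sigma=0$.
\end{theorem}

\begin{proof}
Suppose not. Then there are feasible points $(\gamma_k,\tau_k)\to(\bg,\bt)$ in $L^1\times\R$ with
\begin{equation}\label{eq:contra}
f(\gamma_k,\tau_k)-f(\bg,\bt)<\frac{\eps_k^2}k,\qquad\eps_k=\|\gamma_k-\bg\|_{W^{1,q}}+|\tau_k-\bt|>0 .
\end{equation}

\underline{First step}: reduction to the normal form. Since $F\ge0$, $q\le2$ and $\Gamma_S$ is bounded, \eqref{eq:contra} shows that $(\gamma_k)$ is bounded in $H^1$. Hence $\gamma_k\to\bg$ weakly in $H^1$ and uniformly, and $F(\gamma_k,\tau_k)\to F(\bg,\bt)$. Now \eqref{eq:contra} gives $\limsup\|\gamma_k'\|_2\le\|\bg'\|_2$. So $\gamma_k\to\bg$ strongly in $H^1$, and $\eps_k\to0$.

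The quotients $h_k=(\gamma_k-\bg)/\eps_k$ and $\theta_k=(\tau_k-\bt)/\eps_k$ are uniformly bounded, so Lemma~\ref{lem:normal} applies. Put $\hat u_k=u_k\circ\phi_k$ and $M_k=-\eps_k^{-1}\int\hat u_k\cdot\d\mu$. From \eqref{eq:split}, \eqref{eq:exp}, \eqref{eq:contra} and Lemma~\ref{lem:normal}(c) we obtain
\begin{equation}\label{eq:master}
\frac14\|z_k'\|_2^2+\frac12\|w_k\|_2^2+M_k+\Lambda_k+\frac{F_\tau\theta_k}{\eps_k}+\frac{\RR(\gamma_k,\tau_k)}{\eps_k^2}\le o(1).
\end{equation}

\underline{Second step}: a priori bounds. For every $s$,
\[
\bg(s)+\eps_k\hat u_k(s)=\eta_k(\phi_k(s))\in\Gamma_S .
\]
By Lemma~\ref{lem:normal}(a) and \eqref{eq:fibre}, this implies for large $k$ that
\begin{equation}\label{eq:sign1}
\hat u_k(s)\in[0,\infty)\,e(s)\quad\text{for }s\in A\cap N .
\end{equation}
By (G1), it also implies
\begin{equation}\label{eq:sign2}
\eps_k\nabla g_i(\bg(s))\cdot\hat u_k(s)+\Delta_i(s,\eps_k\hat u_k(s))\le0\quad\text{for }s\in A_i\setminus N .
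\end{equation}
The contribution of $N$ to $M_k$ is nonnegative by \eqref{eq:sign1}. Thus
\begin{equation}\label{eq:M}
M_k\ge\frac1{\eps_k^2}\sum_i\int_{A_i\setminus N}\Delta_i(s,\eps_k\hat u_k(s))\,m_i(s)\d s\ge-C .
\end{equation}
Moreover, $F_\tau\theta_k\ge0$, the last term on the left of \eqref{eq:master} is bounded, and $|\Lambda_k|\le C(1+\|w_k\|_2)$ by Lemma~\ref{lem:normal}(b). Hence \eqref{eq:master} shows that $\|z_k'\|_2$, $\|w_k\|_2$, $M_k$ and $F_\tau\theta_k/\eps_k$ are all bounded.

\underline{Third step}: passage to the limit. By Lemma~\ref{lem:normal}(b) we may assume that $(u_k,\sigma_k)\rightharpoonup(u,\sigma)$ in $H^1$ and $\theta_k\to\theta$. Then $\hat u_k\to u$ uniformly. Conditions (C1) and (C3) for $u$ follow from \eqref{eq:sign1}, \eqref{eq:sign2} and Lemma~\ref{lem:normal}(a). The bounds on $M_k$ and $F_\tau\theta_k/\eps_k$ give (C2) and $F_\tau\theta=0$. Thus $(u,\sigma,\theta)\in\CC$.

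Since $u=0$ on $N\cap\supp\mu$, the estimates \eqref{eq:M} and \eqref{eq:Delta} yield
\[
\liminf M_k\ge\tfrac12\liminf\KK_{\eps_k}(u)\ge\tfrac12\KK(u).
\]
By Lemma~\ref{lem:normal}(c), $z_k\to0$ uniformly. Hence $h_k\to u+\sigma V$ in $L^2$. We now use \eqref{eq:Lambda}, Proposition~\ref{prop:F} and $\|w_k\|_2^2=\|w\|_2^2+\|w_k-w\|_2^2+o(1)$ in \eqref{eq:master}, and find
\begin{equation}\label{eq:final}
\frac12\QQ(u,\sigma,\theta)+\limsup_{k\to\infty}\Big(\frac14\|z_k'\|_2^2+\frac12\|w_k-w\|_2^2\Big)\le0 .
\end{equation}

\underline{Fourth step}: the contradiction. By \eqref{eq:SSC}, $u+\sigma V=0$ and $\theta=0$. Lemma~\ref{lem:normal}(d) gives $u=0$ and $\sigma=0$. Then \eqref{eq:final} shows that $z_k'\to0$ and $w_k\to0$ in $L^2$. We have
\[
h_k'=z_k'+w_k+\frac{V\circ\psi_k-V}{\eps_k}.
\]
With $\delta_k=\eps_k\|\sigma_k\|_\infty=o(\eps_k)$,
\[
|V(\psi_k(t))-V(t)|\le|\d V|\big([t-\delta_k,t+\delta_k]\cap(0,T)\big).
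\]
By Young's convolution inequality, the right-hand side has $L^1$ norm at most $2\delta_k|\d V|((0,T))$. If $\bg\in W^{2,q}$, it has $L^q$ norm at most $2\delta_k\|\bg''\|_q$. In either case $h_k\to0$ in $W^{1,q}$. This contradicts $\|h_k\|_{W^{1,q}}+|\theta_k|=1$.

If $B=\emptyset$, then $\sigma_k=0$ throughout, which proves the last assertion.
\end{proof}

The necessary condition does not require \eqref{eq:A}.

\begin{theorem}\label{thm:nec}
Let $(\bg,\bt)$ be a local minimizer of \eqref{eq:problem}. Then it is stationary, and $\QQ\ge0$ on $\CC$. More precisely, if \eqref{eq:growth} holds with $Y=L^1$ and $\alpha\ge0$ on an $H^1\times\R$ neighborhood, then
\[
\QQ(u,\sigma,\theta)\ge\alpha\big(\|u+\sigma V\|_1^2+\theta^2\big)\quad\text{for all }(u,\sigma,\theta)\in\CC .
\]
\end{theorem}

\begin{proof}
Stationarity is Proposition~\ref{prop:first}. By Lemma~\ref{lem:dense} and mollification of $\sigma$, we may assume that $u$ satisfies \eqref{eq:radial} and that $\sigma\in C_c^\infty(0,T)$. Choose $\eps_k\downarrow0$ with $\KK_{\eps_k}(u)\to\KK(u)$. For large $k$, the maps $\psi_k=\id+\eps_k\sigma$ are diffeomorphisms of $[0,T]$, and they tend to the identity in $C^1$. With $u^\eps$ from Lemma~\ref{lem:rec}, the points
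\[
\gamma_k=(\bg+\eps_ku^{\eps_k})\circ\psi_k,\qquad\tau_k=\bt+\eps_k\theta
\]
are feasible and tend to $(\bg,\bt)$ in $H^1\times\R$.

We apply Lemma~\ref{lem:exp} with $u_k=u^{\eps_k}\circ\psi_k$ and $\sigma_k=\sigma$. Here $u_k\circ\phi_k=u^{\eps_k}$, $u_k\to u$ in $H^1$ and $w_k\to w$ in $L^2$. Together with \eqref{eq:split}, Proposition~\ref{prop:F} and Lemma~\ref{lem:rec}, this gives
\[
\frac{f(\gamma_k,\tau_k)-f(\bg,\bt)}{\eps_k^2}\to\frac12\QQ(u,\sigma,\theta),\qquad\frac{\gamma_k-\bg}{\eps_k}\to u+\sigma V\ \text{ in }L^2 .
\]
The claim follows from \eqref{eq:growth}.
\end{proof}

The two theorems combine into the main result. It also identifies the norms in which quadratic growth can hold.

\begin{theorem}\label{thm:main}
Let $\Gamma_S$ have Lipschitz boundary, and let $(\bg,\bt)$ be a stationary point of \eqref{eq:problem} that satisfies \eqref{eq:A}. The following are equivalent:
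\begin{itemize}
\item[(i)] the second-order condition \eqref{eq:SSC};
\item[(ii)] quadratic growth in $W^{1,1}$ on an $L^1\times\R$ neighborhood;
\item[(iii)] quadratic growth in $L^1$ on an $H^1\times\R$ neighborhood.
\end{itemize}
For $1<q\le2$, quadratic growth in $W^{1,q}$, on a neighborhood of either kind, holds if and only if \eqref{eq:SSC} holds and $\bg\in W^{2,q}(0,T;\R^2)$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:suff} gives (i)$\Rightarrow$(ii), the implication (ii)$\Rightarrow$(iii) is trivial, and Theorem~\ref{thm:nec} gives (iii)$\Rightarrow$(i). By the same theorems, it only remains to show that growth in $W^{1,q}$ on an $H^1\times\R$ neighborhood forces $\bg\in W^{2,q}$.

Take $\sigma\in C_c^\infty(0,T)$ with $\sigma=1$ on an open interval $I\supset B$, and let $\eps_k\downarrow0$. Lemma~\ref{lem:exp} with $u_k=0$ and Proposition~\ref{prop:F} give
\[
f\big(\bg\circ(\id+\eps_k\sigma),\bt\big)-f(\bg,\bt)=O(\eps_k^2).
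\]
The growth condition then implies $\|V(\cdot+\eps_k)-V\|_{L^q(I)}=O(\eps_k)$. Since $q>1$, it follows that $V\in W^{1,q}(I)$. On $[0,T]\setminus B$, the function $V$ is locally in $H^1$ by Theorem~\ref{thm:reg}.
\end{proof}

\begin{remark}
Let $\Gamma_S=\{g\le0\}$ as in \cite{HPW}, but only with $g\in C^2$. We take $O=\R^2$, so that $B=\emptyset$ and \eqref{eq:A} holds. By Theorem~\ref{thm:reg}, every KKT point is stationary and its path lies in $H^2$. The triples $(u,0,\theta)\in\CC$ form the critical cone of \cite{HPW}, and $\lambda_\gamma\QQ(u,0,\theta)$ is the Hessian of the Lagrangian. Hence Theorem~\ref{thm:suff} with $q=2$ and Theorem~\ref{thm:nec} contain both theorems of \cite[Section~6]{HPW}.
\end{remark}

Finally, let $\Gamma_S$ be a polygon, possibly with holes. Let $\ell_i$ be the affine function that vanishes on the $i$-th edge and whose gradient is the outer unit normal of that edge. On the complement of the reentrant corners, put $g_i=\zeta_i\ell_i-(1-\zeta_i)$. Here $\zeta_i$ is a smooth cutoff function on that complement. It equals $1$ near the edge and is supported so close to it that $\ell_i<0$ at all other points of $\Gamma_S\cap\supp\zeta_i$. Then (G1)--(G3) hold on a suitable open set $O$, and the rough points are exactly the reentrant corners. Under \eqref{eq:A} each visit to such a corner is isolated, so $B$ is finite. We write $[V](t)=V(t+)-V(t-)$.

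\begin{corollary}\label{cor:poly}
Let $\Gamma_S$ be a polygon and let $(\bg,\bt)$ be a stationary point that satisfies \eqref{eq:A}. The directions $h=u+\sigma V$ arising from $\CC$ are exactly the functions with the following properties:
\begin{itemize}
\item $h$ belongs to $H^1$ on each component of $[0,T]\setminus B$;
\item outside $B$, we have $h(t)\in\TT_{\Gamma_S}(\bg(t))$ everywhere and $h\cdot\nu=0$ $|\mu|$-a.e.;
\item for $t\in B$, we have $h(t\pm)=s_tV(t\pm)+n_te(t)$ with $s_t\in\R$, $n_t\ge0$ and $n_t[V](t)=0$.
\end{itemize}
With $h'$ denoting the piecewise derivative, the second variation in Theorems~\ref{thm:suff}--\ref{thm:main} is
\begin{equation}\label{eq:Qpoly}
\QQ=\int_0^T|h'|^2\d t+\sum_{t\in B}s_t^2\,P(t)\cdot[V](t)+F''[h,\theta]^2 .
\end{equation}
\end{corollary}

\begin{proof}
Outside $B$, the measure $\mu$ has the density $\mu_a=\sum_im_i\nabla\ell_i$. By \eqref{eq:mult}, $\mu_a\cdot(P+\mu_a)=0$. Thus $|\mu_a|\le|P|$, and $V$ is piecewise in $H^1$. Since $\nabla\ell_i\cdot V=0$ on $A_i$, every direction $u+\sigma V$ has the listed properties, with $s_t=\sigma(t)$.

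Conversely, let $h$ have these properties. By (S3), we can write $h=ne+\tilde\sigma V$ near $B$. The coefficients $n$ and $\tilde\sigma$ are piecewise in $H^1$ and continuous at $B$, so they are in $H^1$. Multiply $\tilde\sigma$ by a smooth function that equals $1$ near $B$ and has small support, and call the result $\sigma$. Then $u=h-\sigma V\in\CC_0$.

Clearly $\KK=0$. The function $\nabla\ell_i\cdot h$ vanishes a.e.\ on $\{m_i>0\}$, and hence so does its derivative. Thus $h'\cdot\mu_a=0$ a.e., and
\[
|u'+\sigma'V+\sigma P|^2+\sigma^2P\cdot\mu_a=|h'-\sigma\mu_a|^2-\sigma^2|\mu_a|^2=|h'|^2 .
\]
The atoms $\mu(\{t\})=[V](t)$ produce the sum in \eqref{eq:Qpoly}.
\end{proof}

\section{\textbf{Appendix}}

We illustrate the corner term and the role of \eqref{eq:A} with model functionals. We drop $\tau$ and take
\[
F(\gamma)=C+\int_0^TP\cdot\gamma\d t+\frac\beta2\|\gamma-\bg\|_2^2,\qquad\beta>0 .
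\]
For large $C$, this functional has the properties of Proposition~\ref{prop:F} on $\Uad$, so all the results apply to it. We do not claim that it arises from data of \eqref{eq:state}.

\begin{example}
Let $T=2$, $\Gamma_S=\{|x_1|\le1,\ -|x_1|\le x_2\le1\}$ and $P=(0,2)$. Let $\bg=(\xi,-|\xi|)$, where $\xi(t)=(t^2-1)/2$ on $[0,1]$ and $\xi(2-t)=-\xi(t)$. The path passes the reentrant corner at $t=1$, with $V(1\mp)=(1,\pm1)$. The measure $\mu$ has density $(1,-1)$ on $(0,1)$, density $(-1,-1)$ on $(1,2)$, and the atom $(0,-2)$ at $t=1$. The path is stationary and satisfies \eqref{eq:A}.

By Corollary~\ref{cor:poly}, the critical directions are $h=(v,v)$ on $(0,1)$ and $h=(v,-v)$ on $(1,2)$, with $v\in H^1(0,2)$, and
\[
\QQ=2\int_0^2(v'^2+\beta v^2)\d t-4v(1)^2 .
\]
The minimum of $\QQ$ under $v(1)=1$ is $4(\sqrt\beta\tanh\sqrt\beta-1)$. If this number is negative, $\bg$ is not a local minimizer, although $f$ is strongly convex. If it is positive, $\bg$ is a strict local minimizer. Quadratic growth then holds in $W^{1,1}$, but in no $W^{1,q}$ with $q>1$.
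\end{example}

\begin{example}
Let $T=2\pi$, $\Gamma_S=[-3,3]^2\setminus\{x_1>0,\ x_2<0\}$, $P=(-\cos t,1)$ and $\bg=(1+\cos t,0)$. This path is stationary, with $\mu=(0,-1)\d t$. It has speed zero at the reentrant corner at $t=\pi$, so \eqref{eq:A} fails. For critical $(u,\sigma)$, the second component of $u$ vanishes. Hence $\QQ=\|h'\|_2^2+\beta\|h\|_2^2$ with $h=u+\sigma V$, and \eqref{eq:SSC} holds.

Now let $\zeta(s)=\frac12(1-s^2)^+$. The paths
\[
\gamma_\eps(t)=\bg(t)-\eps^2\big(1,\zeta((t-\pi)/\eps)\big)
\]
are feasible for small $\eps$, since $1+\cos t\le\eps^2/2$ for $|t-\pi|\le\eps$. They tend to $\bg$ in $H^1$, and
\[
f(\gamma_\eps)-f(\bg)=\eps^3\int_\R\big(\tfrac12\zeta'^2-\zeta\big)\d s+O(\eps^4)=-\tfrac13\eps^3+O(\eps^4).
\]
So $\bg$ is not a local minimizer.
\end{example}

Thus \eqref{eq:A} cannot be omitted from Theorem~\ref{thm:suff} within the class of functionals described by Proposition~\ref{prop:F}. A path that comes to rest at a reentrant corner must satisfy further conditions in order to be optimal. We do not know a complete set of such conditions.

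\end{document}
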